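# A Square-Root Barrier for Safe Dual Methods in Network Utility Maximization with Signed Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of safe pricing grows with the size of a network. A coordinator posts one price per constraint, users with private utilities respond, and their demand must be feasible in every round. We consider bounded-degree networks with $m$ constraints, strongly concave utilities, bounded loads and shadow prices, and a known starting price with a fixed safety margin. For binary constraint matrices, a fixed accuracy per constraint can be reached safely in a number of rounds independent of $m$. We prove that this fails for matrices with entries of both signs. For every $\eta\in(0,1/2)$, there are networks and an accuracy, with parameters depending only on $\eta$, for which every safe policy needs $\Omega(m^{1/2-\eta})$ rounds. In contrast, $\mathcal O(\log m)$ rounds suffice if transient violations are tolerated. The exponent $1/2$ is sharp: we give a distributed method that is safe for real constraint matrices and has regret $\mathcal O(\sqrt m\log T)$ per constraint. On networks of subexponential growth, its regret per constraint is sublinear in $T$, uniformly in $m$.

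## I. INTRODUCTION

Congestion control and electricity demand response both divide shared capacity among users whose preferences are private. Network utility maximization (NUM) models such problems [2], and dual decomposition solves them by attaching a price to each constraint [3]. Much of the appeal of this architecture is that it scales. All prices move in parallel, and on sparse networks the step size of a dual gradient method need not shrink as the network grows [4].

The intermediate demands of these methods can violate the constraints. Turan and Alizadeh [1] asked for prices that are *safe* in every round, so that they can be posted without prior negotiation. Their safe dual gradient method (SDGM) achieves this with $\mathcal O(\sqrt T)$ regret when the constraint matrix is binary. They left open the treatment of real matrices, and whether safe methods can catch up with unrestricted ones.

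Negative entries arise in basic applications. If $B$ is a binary routing matrix, then upper and lower limits on the link loads give the matrix $A=\left[\begin{smallmatrix}B\\-B\end{smallmatrix}\right]$. The same matrix describes load shifting: user $i$ consumes $x_i$ in one time slot and the remainder $\overline x_i-x_i$ in another, and both slots have capacity limits. In these systems, raising the price of one constraint can endanger another.

We show that this changes the complexity of safe pricing. Our results concern policies that post one price per constraint. They assume strong concavity, bounded degrees and loads, a strictly safe start, and bounded shadow prices (Assumptions 1–4). Accuracy is measured by the utility gap divided by the number $m$ of constraints. We make three contributions.

- **A lower bound for all safe policies.** Our main result, Theorem 2, gives for each $\eta\in(0,1/2)$ a family of networks on which a fixed accuracy requires $\Omega(m^{1/2-\eta})$ rounds. The accuracy and the parameters of the family depend only on $\eta$. The utilities are quadratic, and $A=\left[\begin{smallmatrix}B\\-B\end{smallmatrix}\right]$ with $B$ binary. The policy may be centralized and randomized, and may observe every individual demand.
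- **A method with the matching exponent.** Theorem 1 gives a distributed safe method for real matrices. It reaches any fixed accuracy in $\mathcal O(\sqrt m)$ rounds and has regret $\mathcal O(\sqrt m\log T)$ per constraint. If neighborhoods grow subexponentially, the number of rounds is independent of $m$.
- **Two separations.** Without safety, $\mathcal O(\log m)$ rounds reach any fixed accuracy (Proposition 2), so safety can cause an exponential slowdown. With a binary matrix, a retuned SDGM has regret $\mathcal O(\log T)$ per constraint, uniformly in $m$ (Proposition 3).

The lower bound has two ingredients. First, users placed on the edges of an expander force a whole cluster of safe prices to move together. Second, we arrange the clusters in a tree in which at most one of nearly $\sqrt m$ leaves can be in an intermediate state at any time. A safe policy has to test the demand at the leaves in such states, and so it has to visit them one by one.

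**Related work:** Three lines of research are close to ours.

1. *Safe resource allocation.* The closest work is [1]. Its successor [5] obtains $\mathcal O(\log T)$ regret on general convex sets, under additional smoothness assumptions and with a separate price for every user. Noisy parametric demand is treated in [6]. The methods in [7], [8] stay feasible by assigning resource shares directly. We know of no earlier lower bound on safe pricing in terms of network size. Our bound does not apply to personalized prices or to direct assignment.
2. *Interior point methods.* Path following has a classical square-root iteration bound [9], which redundant Klee–Minty cubes show to be nearly tight [10], [11]. Those examples, like ours, use layers of geometrically decreasing size to force a long path. They concern methods that track a central path, whereas we assume only that the unknown demand stays feasible.
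3. *Lower bounds in distributed optimization.* The bounds for coupled constraints in [12] depend on condition numbers and do not impose feasibility of the iterates. Expanders are used for communication lower bounds in [13]. Our lower bound places no limit on communication.

**Paper Organization:** Section II specifies the model. Section III presents the method, and Section IV analyzes it. Section V proves the lower bound.

**Notation and Basic Definitions:** Vector inequalities and maxima are taken entrywise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the maximum norm or its induced matrix norm. The projection of a real number onto $[a,b]$ is $\Pi_{[a,b]}$.

**Definition 1.** Two constraints are *adjacent* if some user has a nonzero coefficient in both. The *growth function* $V(r)$, for $r=0,1,\dots$, is the largest number of constraints within distance $r$ of a single constraint. A function $\overline V\ge1$ is *subexponential* if $r^{-1}\log\overline V(r)\to0$.

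## II. PROBLEM SETUP

We consider $n$ users, a matrix $A\in\mathbb R^{m\times n}$, and the problem

$$
f^\star=\max_{x\in\mathcal X}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax\le c, \tag{1}
$$

where $\mathcal X=\prod_i[0,\overline x_i]$. Given a dual vector $\lambda\ge0$, user $i$ faces the price $p_i=[A^\top\lambda]_i$ and maximizes $f_i(x_i)-p_ix_i$ over $[0,\overline x_i]$. Let $x(\lambda)$ be the resulting demand, and let $s(\lambda)=c-Ax(\lambda)$ be the *slack*. We call $\lambda$ *safe* if $s(\lambda)\ge0$.

The assumptions involve positive parameters $\mu,S,\sigma,\overline\lambda$ and an integer $d\ge2$.

**Assumption 1.** Each $f_i$ is differentiable, strictly increasing and $\mu$-strongly concave on $[0,\overline x_i]$.

**Assumption 2.** The entries of $A$ lie in $[-1,1]$, and each row and column has at most $d$ nonzero entries. Moreover, $\|c-Ax\|_\infty\le S$ for all $x\in\mathcal X$.

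**Assumption 3.** A vector $\lambda^0\ge0$ with $s(\lambda^0)\ge\sigma\mathbf 1$ is known.

**Assumption 4.** If $\lambda\ge0$ is safe, and $s_j(\lambda)<\sigma$ for every $j$ with $\lambda_j>\lambda_j^0$, then $\|\lambda\|_\infty\le\overline\lambda$.

These assumptions imply $\sigma\le S$ and $\|\lambda^0\|_\infty\le\overline\lambda$. Assumption 4 bounds the shadow prices. When $\lambda^0=0$, it says that the optimal multipliers stay below $\overline\lambda$ if each capacity is tightened by less than $\sigma$. For binary $A$, it holds automatically with any $\overline\lambda\ge d\|\lambda^0\|_\infty$, because

$$
\lambda_j\ge d\|\lambda^0\|_\infty\ \Longrightarrow\ s_j(\lambda)\ge s_j(\lambda^0)\ge\sigma. \tag{2}
$$

Indeed, every user of constraint $j$ then pays at least as much as under $\lambda^0$.

Assumptions 3 and 4 replace the price cap of [1], at which a constraint is satisfied whatever the other prices are. Such a cap is not available for two-sided limits, since the opposite multiplier can cancel any price.

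A *class* $\mathcal C(\mu,d,S,\sigma,\overline\lambda)$ consists of all instances, of all sizes, that satisfy Assumptions 1–4. Constants in $\mathcal O(\cdot)$ depend only on these five parameters and on any indicated subscripts.

**Definition 2.** A *policy* knows $A,c,\mathcal X,\lambda^0$ and the class. In round $t$, it chooses $\lambda^t\ge0$, possibly at random, after observing $x^1,\dots,x^{t-1}$, where $x^k=x(\lambda^k)$. It is *safe* if, on every instance of the class, almost surely all $\lambda^t$ are safe.

We call $x$ *$\varepsilon$-optimal* if it is feasible and $f^\star-f(x)\le\varepsilon m$. As in [1], the regret is

$$
R(T)=\sum_{t=1}^T\big(f^\star-f(x^t)\big).
$$

We use two standard facts. First, the dual function $q(\lambda)=f(x(\lambda))+\lambda^\top s(\lambda)$ has gradient $s(\lambda)$ and satisfies $q(\lambda)\ge f^\star$ for $\lambda\ge0$. Hence

$$
f^\star-f(x(\lambda))\le\lambda^\top s(\lambda). \tag{3}
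$$

Second, each demand is nonincreasing and $1/\mu$-Lipschitz in its price. For any $\lambda,\lambda'$, there is therefore a diagonal matrix $\Gamma$ with entries in $[0,1/\mu]$ such that

$$
s(\lambda)-s(\lambda')=H(\lambda-\lambda'),\qquad H=A\Gamma A^\top. \tag{4}
$$

With $L=d^2/\mu$, we have $\|H\|_\infty\le L$ and $0\preceq H\preceq LI$. An off-diagonal entry $H_{jk}$ vanishes unless $j$ and $k$ are adjacent.

## III. ANCHORED DUAL GRADIENT METHOD

Let $\beta=\min\{1/4,\ \sigma/(4L\overline\lambda)\}$. For $\theta\in(0,1]$, define

$$
\Phi_\theta(\lambda)=\max\Big\{\theta\lambda^0,\ (1-\beta\theta)\Big(\lambda-\frac{s(\lambda)}L\Big)+2\beta\theta\overline\lambda\,\mathbf 1\Big\}. \tag{5}
$$

> **Algorithm 1: Anchored Dual Gradient Method**
>
> **Input:** a schedule $1=\theta_1\ge\theta_2\ge\dots>0$. Set $\lambda^1=\lambda^0$.
>
> **For** $t=1,2,\dots$:
> 1. Post $\lambda^t$ and measure $s(\lambda^t)$.
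> 2. Set $\lambda^{t+1}=\Phi_{\theta_{t+1}}(\lambda^t)$.

Given the schedule, each constraint updates its price from its own slack. The map (5) adds two features to a dual gradient step.

1. It pulls the prices toward the high anchor $2\overline\lambda\mathbf 1$. This creates a safety margin of order $\theta$ and makes the map a contraction.
2. It imposes a floor $\theta\lambda^0$, which releases the starting prices gradually.

Anchoring goes back to Halpern [14], and regularized dual iterations for multiuser problems appear in [15]. Diminishing margins are used in [1]. Our task is to determine how fast $\theta_t$ can decrease without any single constraint losing its margin.

## IV. FEASIBILITY AND REGRET ANALYSIS

We first reduce safety to a scalar condition on the schedule. We then choose schedules that satisfy it.

### A. Feasibility Analysis

**Lemma 1.** Let $\lambda\in[0,\overline\lambda]^m$ and $\lambda'=\Phi_\theta(\lambda)$. If $\|\lambda'-\lambda\|_\infty\le\beta\theta\overline\lambda/2$, then $\lambda'$ is safe, lies in $[0,\overline\lambda]^m$, and satisfies $\lambda'^\top s(\lambda')\le\theta\overline\lambda Sm$.

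*Proof.* Put $\alpha=\beta\theta\le1/4$. By (5),

$$
(1-\alpha)\frac{s_j(\lambda)}L\ge\alpha(2\overline\lambda-\lambda_j)-(\lambda_j'-\lambda_j), \tag{6}
$$

with equality if $\lambda'_j>\theta\lambda^0_j$. The right side lies in $[\alpha\overline\lambda/2,\,5\alpha\overline\lambda/2]$. By (4), $|s_j(\lambda')-s_j(\lambda)|\le L\alpha\overline\lambda/2$. Thus $s(\lambda')\ge0$.

If $\lambda'_j>\theta\lambda^0_j$, then equality in (6) gives

$$
s_j(\lambda')\le\Big(\frac{10}3+\frac12\Big)L\alpha\overline\lambda<\theta\sigma.
$$

Assumption 4 now yields $\|\lambda'\|_\infty\le\overline\lambda$. For each $j$, either $s_j(\lambda')<\theta\sigma$ or $\lambda_j'=\theta\lambda_j^0$. In both cases, $\lambda_j's_j(\lambda')\le\theta\overline\lambda S$. ∎

Define

$$
M=\overline\lambda+S/L,\qquad W(\theta)=\sup_{r\ge0}\sqrt{V(r)}\,e^{-\beta\theta r/2}.
$$

For a given schedule, set $a_1=0$ and

$$
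a_t=e^{-\beta\theta_t/2}a_{t-1}+\theta_{t-1}-\theta_t\qquad(t\ge2).
$$

**Proposition 1.** Under Assumptions 1–4, suppose that

$$
a_tW(\theta_t)\le\frac{\beta\overline\lambda\theta_t}{2M}\qquad\text{for all }t. \tag{7}
$$

Then every iterate of Algorithm 1 is safe and lies in $[0,\overline\lambda]^m$, and

$$
f^\star-f(x^t)\le\theta_t\overline\lambda Sm. \tag{8}
$$

*Proof.* Taking the maximum with a constant is nondecreasing and 1-Lipschitz. Together with (4), this gives

$$
\Phi_\theta(\lambda)-\Phi_\theta(\lambda')=(1-\beta\theta)Q(\lambda-\lambda'),\qquad Q=E(I-H/L), \tag{9}
$$

for some diagonal $E$ with entries in $[0,1]$. We have $\|Q\|\le1$, and $Q$ couples only adjacent constraints. Each row of a product of $r$ such matrices has Euclidean norm at most one and at most $V(r)$ nonzero entries. The product therefore has $\infty$-norm at most $\sqrt{V(r)}$. Combining sparsity with a spectral bound in this way is familiar from decay estimates for matrix inverses [16].

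Let $\delta^t=\lambda^t-\lambda^{t-1}$. Since $(1-\beta)\sigma/L\ge2\beta\overline\lambda$, we have $\Phi_1(\lambda^0)=\lambda^0$. Hence $\lambda^t=\Phi_{\theta_t}(\lambda^{t-1})$ also holds for $t=1$, with $\delta^1=0$. Lemma 1 and (3) give the claim for $t=1$.

Let $t\ge2$, and assume the claim for all earlier rounds. For $2\le k\le t$, (9) gives

$$
\delta^k=(1-\beta\theta_k)Q_k\delta^{k-1}+\psi^k,\qquad
\psi^k=\Phi_{\theta_k}(\lambda^{k-2})-\Phi_{\theta_{k-1}}(\lambda^{k-2}).
$$

Since $\lambda^{k-2}\in[0,\overline\lambda]^m$,

$$
\|\psi^k\|_\infty\le\max\{\overline\lambda,\ \beta(2\overline\lambda+S/L)\}(\theta_{k-1}-\theta_k)\le M(\theta_{k-1}-\theta_k).
$$

We unroll the recursion and use $1-\beta\theta_l\le e^{-\beta\theta_t/2}e^{-\beta\theta_l/2}$ for $l\le t$:

$$
\|\delta^t\|_\infty\le M\sum_{k=2}^t(\theta_{k-1}-\theta_k)\sqrt{V(t-k)}\prod_{l=k+1}^t(1-\beta\theta_l)\le MW(\theta_t)a_t.
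$$

By (7), Lemma 1 applies to the step from $\lambda^{t-1}$ to $\lambda^t$. With (3), this completes the induction. ∎

### B. Regret Analysis

**Lemma 2.** Let $\xi\ge1$, $W_0\ge1$ and $\underline\theta\in[0,1]$. Suppose that $W(\theta)\le W_0\theta^{1-\xi}$ for all $\theta\in(0,1]$ with $\theta\ge\underline\theta$. Then (7) holds for

$$
\theta_t=\max\Big\{\underline\theta,\ \Big(\frac\tau{\tau+t-1}\Big)^{1/\xi}\Big\},\qquad \tau=\frac{32MW_0}{\beta^2\overline\lambda}. \tag{10}
$$

*Proof.* Put $\omega_t=\theta_t^\xi\le\theta_t$ and $\rho=16/(\beta\tau)$. Since $\tau\ge16/\beta$, for $t\ge2$ we have

$$
\frac{\theta_{t-1}}{\theta_t}\le\frac{\omega_{t-1}}{\omega_t}\le\frac{\tau+t-1}{\tau+t-2}\le1+\frac{2\omega_t}\tau\le1+\frac{\beta\theta_t}8.
$$

If $a_{t-1}\le\rho\omega_{t-1}$, it follows that

$$
a_t\le\Big(1-\frac{\beta\theta_t}4\Big)\Big(1+\frac{\beta\theta_t}8\Big)\rho\omega_t+\frac{2\theta_t\omega_t}\tau\le\rho\omega_t.
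$$

As $a_1=0$, this holds for all $t$. Thus $a_tW(\theta_t)\le\rho W_0\theta_t$, which is (7). ∎

**Theorem 1.** Fix a class satisfying Assumptions 1–4. For each of the following guarantees, there is a schedule under which Algorithm 1 is safe and achieves it.

**(a)** For all $t\ge1$ and $T\ge2$,
$$
\frac{f^\star-f(x^t)}m=\mathcal O\Big(\frac{\sqrt m}t\Big),\qquad \frac{R(T)}m=\mathcal O(\sqrt m\log T).
$$

**(b)** Given $\varepsilon>0$, all iterates after $\mathcal O_\varepsilon(m^{1/2-\eta})$ rounds are $\varepsilon$-optimal. Here $\eta>0$ depends only on $\varepsilon$ and the class.

**(c)** Given a subexponential $\overline V$, we have $R(T)/m=o(T)$ uniformly over the instances with $V\le\overline V$. If $\overline V(r)=V_0(1+r)^D$ with $D>0$, then $R(T)/m=\mathcal O_{V_0,D}(T^{D/(D+2)})$. In this part, safety is also asserted only for instances with $V\le\overline V$.

*Proof.* (a) Since $V\le m$, Lemma 2 applies with $\xi=1$, $W_0=\sqrt m$ and $\underline\theta=0$. Then $\theta_t\le\tau/t$ with $\tau=\mathcal O(\sqrt m)$, and (8) gives both bounds.

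(b) Let $\underline\theta=\min\{1,\varepsilon/(\overline\lambda S)\}$ and $\eta=\beta\underline\theta/(4\log d)<1/2$. From $V(r)\le\min\{m,d^{2r}\}$ we obtain

$$
\sqrt{V(r)}\le m^{1/2-\eta}d^{2\eta r}=m^{1/2-\eta}e^{\beta\underline\theta r/2}.
$$

Lemma 2 applies with $\xi=1$ and $W_0=m^{1/2-\eta}$. For $t\ge\tau/\underline\theta$, we have $\theta_t=\underline\theta$, and (8) gives $\varepsilon$-optimality.

(c) Define $\overline W$ as $W$, with $\overline V$ in place of $V$. It is finite, so $\Psi(\theta)=\beta\overline\lambda\theta/(2M\overline W(\theta))$ is positive and nondecreasing. By subdividing each interval $[2^{-l-1},2^{-l}]$ finely enough, choose $1=\vartheta_0>\vartheta_1>\cdots$ tending to zero with $\vartheta_{k-1}-\vartheta_k\le\Psi(\vartheta_k)/2$.

Hold the schedule at $\vartheta_{k-1}$ until $a_t\le\Psi(\vartheta_k)/2$, and then lower it to $\vartheta_k$. Each wait is finite, because $a_t$ decays geometrically while the schedule is constant. Thus $a_t\le\Psi(\theta_t)$ always holds, and $\theta_t\to0$. The schedule depends only on $\overline V$ and the class, so Proposition 1 gives the first claim.

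In the polynomial case, $1+r\le(1+\theta r)/\theta$ implies $\overline W(\theta)=\mathcal O_{V_0,D}(\theta^{-D/2})$. Apply Lemma 2 with $\xi=1+D/2$ and $\underline\theta=0$, and sum (8). ∎

### C. Two Benchmarks

The polynomial dependence on $m$ disappears if we drop the safety requirement.

**Proposition 2.** Under Assumptions 1–4, let $\varepsilon\in(0,1)$ and $\theta=\min\{1,\varepsilon/(2\overline\lambda S)\}$. The iteration $\lambda^1=\lambda^0$, $\lambda^{t+1}=\Phi_\theta(\lambda^t)$ produces only $\varepsilon$-optimal demands after $\mathcal O(\varepsilon^{-1}\log(2m/\varepsilon))$ possibly unsafe rounds.

*Proof.* Put $\alpha=\beta\theta$. By (9), $\Phi_\theta$ is a $(1-\alpha)$-contraction in the Euclidean norm. Let $\hat\lambda$ be its fixed point. Algorithm 1 converges to $\hat\lambda$ under the schedule (10) with $\xi=1$, $W_0=\sqrt m$ and $\underline\theta=\theta$. Hence $\hat\lambda\in[0,\overline\lambda]^m$. Lemma 1 and (6) give

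$$
s(\hat\lambda)\ge L\alpha\overline\lambda\,\mathbf 1,\qquad \hat\lambda^\top s(\hat\lambda)\le\theta\overline\lambda Sm.
$$

By (4), every $\lambda\ge0$ with $\|\lambda-\hat\lambda\|_\infty\le\alpha\overline\lambda$ is safe and satisfies

$$
\lambda^\top s(\lambda)\le(\alpha\overline\lambda S+L\alpha\overline\lambda^2+\theta\overline\lambda S)m\le2\theta\overline\lambda Sm\le\varepsilon m.
$$

The claim follows from (3) and $\|\lambda^t-\hat\lambda\|\le(1-\alpha)^{t-1}\overline\lambda\sqrt m$. ∎

It also disappears if the matrix is binary. The next method and its safety argument are those of [1], with different step sizes. The regret estimate uses a recursion familiar from Frank–Wolfe methods [17].

**Proposition 3.** Under Assumptions 1–4 with binary $A$, there is a safe policy with $R(T)/m=\mathcal O(\log T)$ for all $T\ge2$.

*Proof.* Let $\Lambda=d\overline\lambda$, $\gamma_t=\Lambda/t$, $\lambda^1=\Lambda\mathbf 1$ and $s^t=s(\lambda^t)$. Use the update

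$$
\lambda_j^{t+1}=\begin{cases}\max\{0,\lambda_j^t-\gamma_t\},&s_j^t>L\gamma_t,\\ \min\{\Lambda,\lambda_j^t+d\gamma_t\},&s_j^t\le L\gamma_t.\end{cases}
$$

The vector $\lambda^1$ is safe by (2). Suppose that $\lambda^t$ is safe. No multiplier falls by more than $\gamma_t$, so no load rises by more than $L\gamma_t$. This protects the constraints in the first case. In the second case, either $\lambda_j^{t+1}=\Lambda$ and (2) applies, or no user of $j$ sees a lower price. Thus $\lambda^{t+1}$ is safe.

In the first case, the multiplier falls by at least $\lambda_j^t/t$. In the second, $s_j^t(\lambda_j^{t+1}-\lambda_j^t)\le dL\gamma_t^2$ and $\lambda_j^ts_j^t/t\le L\gamma_t^2$. Since $q$ is $L$-smooth,

$$
q(\lambda^{t+1})\le q(\lambda^t)-\frac{(\lambda^t)^\top s^t}t+\frac{Cm}{t^2},\qquad C=L\Lambda^2\Big(d+1+\frac{d^2}2\Big).
$$

Let $\Delta_t=q(\lambda^t)-f^\star\ge0$. Substituting $(\lambda^t)^\top s^t=\Delta_t+f^\star-f(x^t)$ gives

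$$
f^\star-f(x^t)\le(t-1)\Delta_t-t\Delta_{t+1}+Cm/t.
$$

Summation yields $R(T)\le Cm(1+\log T)$. ∎

## V. LOWER BOUND FOR SAFE POLICIES

We now show that no safe policy can remove the dependence on $m$ for signed matrices.

**Theorem 2.** For every $\eta\in(0,1/2)$, there are a class $\mathcal C$ and a constant $\kappa>0$ with the following property. For infinitely many $m$, the class contains an instance $\mathcal P$ with $m$ constraints, $\Theta_\eta(m)$ users, quadratic utilities, and $A=\left[\begin{smallmatrix}B\\-B\end{smallmatrix}\right]$ with $B$ binary, such that:

**(a)** Suppose that on each instance of $\mathcal C$, a policy keeps all iterates feasible with probability at least $3/4$. Then on $\mathcal P$, with probability at least $1/4$, all iterates are feasible and
$$
f^\star-f(x^t)\ge\kappa m\qquad\text{for every }t\le\kappa m^{1/2-\eta}.
$$

**(b)** On $\mathcal P$, every safe policy satisfies
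$$
\frac{\mathbb E R(T)}m\ge\frac\kappa4\min\big\{T,\lfloor\kappa m^{1/2-\eta}\rfloor\big\}\qquad\text{for all }T\ge1.
$$

By Theorem 1(b), the statement would be false with $\eta=0$. Thus $1/2$ is exactly the supremum, over classes and fixed accuracies, of the exponent of $m$ in the number of rounds that safety requires.

### A. Construction

We use the following result of Marcus, Spielman and Srivastava [18, Theorem 1.1]. For all $N\ge1$ and $b\ge3$, there is a $b$-regular bipartite multigraph with $N$ vertices on each side whose adjacency eigenvalues, apart from one copy each of $b$ and $-b$, have absolute value at most $2\sqrt{b-1}$. For $b\ge16$, its Laplacian $\mathcal L$ therefore has all eigenvalues at least $b/2$ on the orthogonal complement of $\mathbf 1$.

Fix integers $K\ge2$ and $h\ge1$, and put

$$
b=200K,\qquad\sigma=1/20.
$$

**Links.** Take the complete $K$-ary tree of depth $h$. It has $G=K^h$ leaves. A node $w$ at depth $\ell$ is a *cluster* of $N_w=b^{2(h-\ell)}$ *input links* and $N_w$ *output links*. Place a multigraph as above between its inputs and outputs, and write $u\sim v$ for its edges, counted with multiplicity. A leaf $w$ has a single output, denoted $v_w$. There are also $b^{2h+2}$ *access links*, which belong to no cluster.

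The *sources* of $w$ are the outputs of its parent, or the access links if $w$ is the root. There are $b^2N_w$ of them. Partition them into $bN_w$ *blocks* of size $b$, and assign $b$ blocks to each input of $w$.

If $w$ is the $i$th child of its parent, let $o_w=\frac14+\frac{i-1}{2K}$. For the root, let $o_w=\frac14$. Define the ramp

$$
\varphi_w(z)=\Pi_{[0,1]}\big(2K(z-o_w)\big).
$$

It lies strictly between 0 and 1 exactly on the *window* $(o_w,o_w+\frac1{2K})$. The windows of siblings are disjoint subsets of $(\frac14,\frac34)$.

**Users.** Each user has a utility $\pi x-x^2/(2k)$ on $[0,\overline x]$, and hence the demand $\Pi_{[0,\overline x]}(k(\pi-p))$ at price $p$. The routes in the following table are the columns of $B$.

| Type | One user for each | Route | $\pi$ | $k$ | $\overline x$ |
|---|---|---|---|---|---|
| Local | link $v$ | $\{v\}$ | $7$ | $1$ | $6$ |
| Tie | edge $u\sim v$ | $\{u,v\}$ | $14$ | $1$ | $12$ |
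| Drive | block $J$ assigned to an input $u$ of $w$ | $J\cup\{u\}$ | $4(b+1)-bo_w$ | $4K/b^2$ | $2/b$ |
| Latent | leaf $w$ | $\{v_w\}$ | $1$ | $1$ | $1/4$ |

In every case $k\le1$ and $\pi>\overline x/k$. Thus Assumption 1 holds with $\mu=1$.

**Constraints.** The load of each cluster link must lie within $\sigma$ of $6b+3$. The load of each access link must lie in $[-1,8]$. Access loads always lie in $[0,7]$, so their constraints have slack at least one throughout $\mathcal X$.

Write $\lambda_v^+$ and $\lambda_v^-$ for the multipliers of the upper and lower limits of link $v$. The starting vector $\lambda^0$ has $\lambda_v^+=4$ and $\lambda_v^-=0$ for all $v$. This defines $\mathcal P$. Its number of constraints is

$$
m=2b^{2h+2}+4\sum_{\ell=0}^hK^\ell b^{2(h-\ell)}\le4b^{2h+2}. \tag{11}
$$

For a leaf $w$, let $\mathcal P_w$ be the same instance, except that the latent user of $w$ has $\pi=7/2$. All these instances present the same initial data to a policy.

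**Coordinates.** Let $\chi_v=-1$ for input links and $\chi_v=1$ for all other links. Define the *state* $y_v$ of a link by

$$
\lambda_v^+-\lambda_v^-=4-\chi_vy_v.
$$

Let $\overline y_J$ be the mean state in block $J$. In these coordinates, the demands are as follows.

- The local user of $v$ demands $3+\chi_v\Pi_{[-3,3]}(y_v)$.
- A tie user on input $u$ and output $v$ demands $6+\Pi_{[-6,6]}(y_v-y_u)$.
- A drive user on block $J$ and input $u$ of $w$ demands $\frac2b\varphi_w(\overline y_J-y_u/b)$.
- The latent user of $w$ demands $\Pi_{[0,1/4]}(y_{v_w}-3)$, except in $\mathcal P_w$, where it demands $\Pi_{[0,1/4]}(y_{v_w}-\frac12)$.

For a cluster link $v$, let $F_v$ and $Z_v$ be its total drive and latent demands. Its deviation $g_v=\chi_v([Bx]_v-6b-3)$ equals

$$
g_v=\Pi_{[-3,3]}(y_v)+\sum_{u\sim v}\Pi_{[-6,6]}(y_v-y_u)+\chi_vF_v+Z_v. \tag{12}
$$

An input carries $b$ drive users, and an output carries at most $K$. Hence $0\le F_v\le2$ on inputs and $0\le F_v\le2K/b$ on outputs. A dual vector is safe exactly when $|g_v|\le\sigma$ on all cluster links.

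### B. Structure of the Safe Prices

**Lemma 3.** In $\mathcal P$ and in each $\mathcal P_w$, every safe dual vector has $-1\le y_v\le3$ on all cluster links. All these instances belong to
$$
\mathcal C=\mathcal C(1,\ 2b+2,\ 13b,\ 1/20,\ 7),
$$
a class that does not depend on $h$.

*Proof.* At a link with the largest state in its cluster, the sum in (12) is nonnegative. Thus $\Pi_{[-3,3]}(y_v)\le2+\sigma$, and so $y_v\le3$. At a link with the smallest state, the sum is nonpositive. If that state were below $-1$, then $Z_v=0$ and $g_v\le-1+2K/b<-\sigma$, which contradicts safety.

Each link carries at most $2b+2$ users, and each route has at most $b+1$ links. All loads lie in $[0,12b+9]$. This gives Assumption 2. At $\lambda^0$, all states and deviations vanish, which gives Assumption 3.

Let $\lambda$ satisfy the hypothesis of Assumption 4. No access multiplier exceeds its starting value, because access slacks are at least one. The two slacks of a cluster link sum to $2\sigma$, so at most one of its multipliers exceeds its starting value. The bounds on the states also give $1\le\lambda_v^+-\lambda_v^-\le7$. If $\lambda_v^-=0$, then $\lambda_v^+\le7$. Otherwise $\lambda_v^+\le4$, and hence $\lambda_v^-\le3$. ∎

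Let $z_w$ be the mean state of the $2N_w$ links of cluster $w$. The next lemma shows that safety nearly determines this mean from the mean of the parent.

**Lemma 4.** Let $\lambda$ be safe for $\mathcal P$. Let $\overline\varphi_w$ be the average of $\varphi_w(\overline y_J-y_u/b)$ over the $bN_w$ drive users on the inputs of $w$. Then every cluster satisfies

$$
\frac1{N_w}\sum_{v\text{ output of }w}|y_v-z_w|\le\frac9b,\qquad |z_w-\overline\varphi_w|\le\sigma+\frac Kb. \tag{13}
$$

If $w$ has parent $w'$, then

$$
|z_w-\varphi_w(z_{w'})|<\frac14. \tag{14}
$$

*Proof.* By Lemma 3, both projections in (12) act as the identity, and all latent demands vanish. On cluster $w$, we therefore have

$$
(I+\mathcal L)y=g-\chi F, \tag{15}
$$

where $\chi F$ is the entrywise product. The entries on the right have absolute value at most 3. Projecting onto the orthogonal complement of $\mathbf 1$ gives

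$$
\|y-z_w\mathbf 1\|\le\frac2b\cdot3\sqrt{2N_w}.
$$

The Cauchy–Schwarz inequality and $6\sqrt2<9$ yield the first bound in (13).

Now average (15) over the cluster. The left side becomes $z_w$, and the mean of $g$ has absolute value at most $\sigma$. In the mean of $-\chi F$, the inputs contribute exactly $\overline\varphi_w$, and the outputs contribute a number in $[-K/b,0]$. This proves the second bound.

Finally, $\varphi_w$ is $2K$-Lipschitz, and the blocks of $w$ partition the outputs of $w'$ into sets of equal size. Using (13) for $w'$ and $|y_u|\le3$, we get

$$
|\overline\varphi_w-\varphi_w(z_{w'})|\le2K\Big(\frac9b+\frac3b\Big).
$$

The left side of (14) is thus at most $\sigma+25K/b=0.175$. ∎

Call a cluster $w$ *active* if $\frac14<z_w<\frac34$.

**Lemma 5.** Let $\lambda$ be safe for $\mathcal P$.

**(a)** At most one leaf is active.

**(b)** If $z_w<3/4$ for some leaf $w$, then $f^\star-f(x(\lambda))\ge m/(8b)$.

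*Proof.* (a) Suppose that $w$ is active and has parent $w'$. By (14), $0<\varphi_w(z_{w'})<1$, so $z_{w'}$ lies in the window of $w$. Therefore $w'$ is active. Since the windows of siblings are disjoint, $w$ is its only active child. By induction from the root, there is at most one active cluster at each depth.

(b) If $z_{w'}\ge3/4$, then every child $w$ has $\varphi_w(z_{w'})=1$, and (14) gives $z_w>3/4$. Under the hypothesis, the root must therefore have mean state below $3/4$. By (13),

$$
\overline\varphi_{\rm root}<\frac34+\frac1{20}+\frac1{200}<\frac78.
$$

At least one eighth of the $b^{2h+1}$ drive users on the inputs of the root thus have a ramp value below one. For each of them, $\overline y_J<3/4+3/b<1$. Its block then contains an access link with state below one, whose local user demands less than 4.

The blocks are disjoint, so these local users are distinct. Raise each of their demands to 6. The allocation stays feasible, because only access loads change. The utility $7x-x^2/2$ increases by 4 between $x=4$ and $x=6$. Hence

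$$
f^\star-f(x(\lambda))\ge4\cdot\frac{b^{2h+1}}8\ge\frac m{8b},
$$

where the last step uses (11). ∎

### C. Proof of Theorem 2

Lemma 5 does not by itself prevent a policy from making many leaves jump over the active range at once. We show that each such jump would cause a violation in an instance that the policy cannot yet distinguish from $\mathcal P$.

Run the policy on $\mathcal P$ and on every $\mathcal P_w$ with the same random seed. All states below refer to the run on $\mathcal P$. For a leaf $w$, let $t_w$ be the first round in which $y_{v_w}>1/2$, with $t_w=\infty$ if there is none. Before round $t_w$, the latent user of $w$ demands zero in both $\mathcal P$ and $\mathcal P_w$. These two runs therefore post identical prices up to and including round $t_w$.

Let $\mathcal E_w$ be the event that $t_w<\infty$, that $\lambda^{t_w}$ is safe for $\mathcal P$, and that $w$ is not active in round $t_w$. On this event, (13) with $N_w=1$ gives $|y_{v_w}-z_w|\le9/b<1/20$ in that round. Hence $z_w>1/4$. As $w$ is not active, $z_w\ge3/4$, and so $y_{v_w}>7/10$.

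In $\mathcal P_w$, the latent user then demands more than $1/5$, while all other demands are as in $\mathcal P$. The permitted range for the load of $v_w$ has width only $2\sigma=1/10$. The run on $\mathcal P_w$ thus violates a constraint. It follows that

$$
\Pr(\mathcal E_w)\le1/4\qquad\text{for every leaf }w.
$$

By Markov's inequality, the probability that at least $G/2$ of these events occur is at most $1/2$. The run on $\mathcal P$ violates a constraint with probability at most $1/4$. So, with probability at least $1/4$, that run is always safe and fewer than $G/2$ of the events $\mathcal E_w$ occur.

Consider such an outcome and a round $t\le G/2$. If $t_w\le t$ and $\mathcal E_w$ does not occur, then $w$ is active in round $t_w$. By Lemma 5(a), there are at most $t$ such leaves. Fewer than $t+G/2\le G$ leaves therefore have $t_w\le t$. Some leaf still has $y_{v_w}\le1/2$ in round $t$, and hence $z_w<3/4$. Lemma 5(b) gives

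$$
f^\star-f(x^t)\ge\frac m{8b}\qquad\text{for all }t\le G/2.
$$

It remains to choose $K$. The number

$$
\zeta=\frac{\log K}{2\log(200K)}
$$

is below $1/2$ and tends to $1/2$ as $K\to\infty$. Fix $K$ with $\zeta\ge1/2-\eta$. By (11),

$$
G=(b^{2h})^\zeta\ge\Big(\frac m{4b^2}\Big)^\zeta\ge\frac{m^{1/2-\eta}}{2b}.
$$

Part (a) follows with $\kappa=1/(8b)$, and varying $h$ gives infinitely many $m$. The number of users lies between $m/2$ and $(2b+2)m$. For a safe policy, every term of the regret is almost surely nonnegative, so (a) implies (b). ∎

**Remark 1.** The lower limits in $\mathcal P$ do not affect its solution. An optimal dual vector is safe, so Lemma 3 gives $\lambda_v^+\ge1$ on every cluster link. By complementary slackness, these links are at their upper limits. All lower limits are therefore slack at both the start and the optimum. Deleting them leaves a binary problem with the same solution, to which Proposition 3 applies. The slowdown comes entirely from having to respect them along the way.

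## VI. CONCLUSIONS

Under Assumptions 1–4 and with one price per constraint, the worst-case number of rounds needed to reach a fixed accuracy safely has the sharp exponent $1/2$ in the network size. The number of rounds is at most logarithmic in the size when transient violations are allowed. It is independent of the size for binary matrices and for networks of subexponential growth. Safe dual methods therefore extend to real constraint matrices, but no acceleration scheme can make them scale like unrestricted methods on all such networks.

The lower bound is asymptotic, and its constants are large and depend on $\eta$. Two questions remain open. One is whether a similar barrier holds for signed matrices that admit a price cap in the sense of [1], which our instances do not. The other is the optimal regret on networks of polynomial growth, for which Theorem 1(c) gives only an upper bound.
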